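# Sharp bin width and mixing thresholds for the frequency polygon estimators of density mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how narrow the bins and how slow the mixing can be when a mode is estimated by maximizing a frequency polygon, over the line or over the sample. The density is Lipschitz, with a unique mode and finite moments of all orders, and the strong mixing coefficients are $O(n^{-\rho})$. Suppose that the joint densities are uniformly bounded up to order three and $\rho>1$, or up to order four and $\rho>1/2$. Then both estimators are strongly consistent whenever the bin width $b_n\to0$ satisfies $nb_n\ge\exp(-o(\sqrt{\log n}))$. Among nonincreasing widths $b_n\ge n^{-1-o(1)}$, this condition is necessary for the consistency of the smallest maximizer over the line, while the maximizer over the sample stays consistent in probability. Examples with $b_n=1/n$ show that the exponents $1$ and $1/2$ cannot be lowered, the second even if the joint densities of every order are bounded. They also show that no $\rho$ suffices if only the bivariate densities are bounded.

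**Keywords:** Frequency polygon; Mode estimate; Strong mixing; Bin width; Lower bound.

## 1. Introduction

The consistency of a mode estimator is usually deduced from the uniform consistency of a density estimator. For independent data, this leads to the condition $nb_n/\log n\to\infty$ on the smoothing parameter; see (Chernoff, 1964), (Romano, 1988) and the survey (Chacón, 2020). With suitable bins, the histogram mode is minimax (Arias-Castro et al., 2022). Restricting the maximization to the sample is due to (Devroye, 1979), and (Abraham et al., 2004) give conditions under which this leaves the asymptotics unchanged.

(Younso, 2023) studies both kinds of maximizer for the frequency polygon of a strongly mixing sequence. He assumes bounded bivariate densities and mixing coefficients $O(n^{-\rho})$. His condition (4.1), inherited from the uniform convergence theorem of (Yang, 2015), forces $\rho>3$ and $nb_n\ge n^{6/(\rho+3)}$. We ask how far these restrictions can be relaxed.

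Let $X_1,X_2,\dots$ have a common density $f$ with mode $\theta$. Put $S_n=\{X_1,\dots,X_n\}$ and $\nu_n(B)=\#\{i\le n:X_i\in B\}$. The bins are the intervals $[(j-1)b_n,jb_n)$, $j\in\mathbb Z$, where $b_n\to0$. Suppose that $x$ lies in a bin $I$, at distance $ub_n$ from its center, and let $I'$ be the adjacent bin on the same side. The frequency polygon is given by
$$nb_nf_n(x)=(1-u)\,\nu_n(I)+u\,\nu_n(I').\tag{1.1}$$
The indirect and direct estimators are
$$\theta_n\in\arg\max_{\mathbb R}f_n,\qquad \hat\theta_n\in\arg\max_{S_n}f_n .$$
We write $\theta_n^-$ for the smallest maximizer over $\mathbb R$.

If $nb_n\to0$, then $f_n(x)=0$ with probability tending to one at every fixed $x$. The fullest bins may nevertheless locate $\theta$. For independent data, large counts in small windows have been studied extensively; see (Deheuvels and Mason, 1992), (Penrose, 2003) and (Otsuka, 2026). The link between small spacings and powers of $f$ appears in (Grenander, 1965) and (Bayramoglu, 2026). Our lower bound uses the oscillation of discrete maxima described by (Anderson, 1970).

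We know of no published consistency result for dependent data with such narrow bins. The difficulty is that a given bin is the fullest with probability about $1/n$, while the mixing coefficients that we allow are almost as large as $n^{-1/2}$, even at lag $n$. We overcome it by controlling all bins simultaneously, in both directions of time. We then show that the resulting thresholds, for the bin width and for the mixing exponent, are sharp.

## 2. Notations and assumptions

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$. Set
$$\alpha(n)=\sup_k\alpha\big(\sigma(X_i,i\le k),\sigma(X_i,i\ge k+n)\big).$$
Stationarity is not required. We write $m=f(\theta)$, $\mu$ for the law of $X_1$, and $|B|$ for Lebesgue measure. We also put
$$\lambda_n=nb_n,\qquad t_n=\max\{0,\log(1/\lambda_n)\},\qquad \gamma_n=\frac{(t_n+30\log\log n)^2}{\log n}.$$
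The index $n$ is often omitted. The relation $x=n^{o(1)}$ means $|\log x|=o(\log n)$, and $C,c$ denote positive constants.

**H1.** $f$ is Lipschitz and $\theta$ is its only maximizer.

**H2.** $\mathbb E|X_1|^p<\infty$ for every $p>0$.

**H3$(r,\rho)$.** $\alpha(n)=O(n^{-\rho})$ and, for each integer $u\le r$, the vectors $(X_{i_1},\dots,X_{i_u})$, $i_1<\dots<i_u$, have densities with a common bound $M_u$. Here $2\le r\le\infty$.

**H4.** $\operatorname{diam}\{f>m-\epsilon\}=O(\epsilon^\beta)$ as $\epsilon\to0$, for some peak index $\beta>0$.

For his rate of convergence, (Younso, 2023) uses H1, H4, one finite moment and H3 with $r=2$. Our assumptions are thus stronger on the moments and on $r$. Theorem 4.5 shows that $r\ge3$ is needed. The critical exponents will be
$$\rho_2=\infty,\qquad \rho_3=1,\qquad \rho_r=1/2\quad(4\le r\le\infty).$$

Under H1, $f$ vanishes at infinity, so $f(x_n)\to m$ if and only if $x_n\to\theta$.

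The *$\eta$-core* of a bin is the set of its points within $\eta b/2$ of the center. Formula (1.1) has three consequences.

**(P1)** If a bin holds at least $k$ observations, one of them in its $\eta$-core, then $nb\max_{S_n}f_n\ge k(1-\eta/2)$.

**(P2)** The bin of $x$, or an adjacent bin, holds at least $nbf_n(x)$ observations.

**(P3)** Suppose that the bin of $x$ and its neighbors hold at most $k$ observations each, and that no two adjacent bins hold $2k$ together. If $k\eta<1$ and $nbf_n(x)\ge k(1-\eta/2)$, then $x$ lies in the $k\eta$-core of a bin with $k$ observations.

## 3. Preliminaries

We use the following inequality of (Dehling and Philipp, 1982), whose constant does not depend on the dimension.

**Lemma 3.1.** *Let $U,V$ be bounded random vectors in a Euclidean space, measurable for $\mathcal F$ and $\mathcal G$ respectively. Then*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha(\mathcal F,\mathcal G)\operatorname{ess\,sup}\|U\|\operatorname{ess\,sup}\|V\|.$$
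*In particular, $\mathbb E\|\mathbb E(V|\mathcal F)-\mathbb EV\|\le10\,\alpha(\mathcal F,\mathcal G)\operatorname{ess\,sup}\|V\|$.*

Put $\pi_k(\Lambda)=e^{-\Lambda}\Lambda^k/k!$ and $Q_n(k,\Lambda)=(n/\Lambda)\pi_k(\Lambda)$. The latter is the expected number of values $k$ among $n/\Lambda$ Poisson counts of mean $\Lambda$. For $u\ge0$,
$$Q_n(k,\Lambda)=\frac{k+1}{\Lambda}Q_n(k+1,\Lambda),\qquad e^{-u(k-1)}\le\frac{Q_n(k,\Lambda e^{-u})}{Q_n(k,\Lambda)}\le e^{-u(k-1-\Lambda)},\tag{3.1}$$
$$Q_n(2k,2\Lambda)\le(2k+1)\Lambda\,Q_n(k,\Lambda)^2/n.\tag{3.2}$$

In the next two lemmas, H1, H2 and H3$(r,\rho)$ hold with $\rho>\rho_r$. The index $n$ runs through any infinite set. The deterministic parameters $b,\Lambda,\eta$ and the integer $k$ satisfy
$$b=n^{-1+o(1)},\quad \Lambda=n^{o(1)},\quad \eta=n^{o(1)}\le1,\quad \Lambda\le k\le\log^3n,\quad k\to\infty .$$

**Lemma 3.2.** *(i) If $Q_n(k,\Lambda)=O(\log^{-12}n)$, then a.s., for all large $n$, every interval $I$ with $|I|\le b$ and $n\mu(I)\le\Lambda$ has $\nu_n(I)<k$.*

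*(ii) If $\eta k^{3/2}Q_n(k,\Lambda)\to0$, then with probability tending to one, no bin $I$ with $n\mu(I)\le\Lambda$ has both $\nu_n(I)\ge k$ and an observation in its $\eta$-core.*

**Lemma 3.3.** *Suppose that $Q_n(k,\Lambda)\le n^{o(1)}$. Let $I_1,\dots,I_J$ be disjoint intervals of length $b$ on which $nbf=\Lambda(1+O(k^{-2}))$ uniformly. Let $C_j\subset I_j$ be intervals of length $\eta b$. Let $E_n$ be the event that no $j$ has both $\nu_n(I_j)\ge k$ and $\nu_n(C_j)\ge1$, and put $W_n=J\eta\,\pi_k(\Lambda)/k$.*

*If $W_n\to\infty$, then $\mathbb P(E_n)\to0$. If $W_n/\log n\to\infty$, then a.s. only finitely many $E_n$ occur. For independent data, the $C_j$ may be Borel sets of measure $\eta b$.*

We usually apply Lemma 3.3 *at a level* $y=n^{o(1)}\le m$. This means that $\Lambda=\lambda y$, the $C_j$ are $\eta$-cores, and the $I_j$ are the bins contained in
$$V(y)=[x_y-y/k^2,\;x_y],\qquad x_y=\min\{x:f(x)=y\}.$$
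By H1, the condition on $f$ then holds, and
$$W_n\ge\eta y^2Q_n(k,\lambda y)/(2k^3).\tag{3.3}$$

## 4. Main results

In Theorems 4.1–4.4, we assume H1, H2 and H3$(r,\rho)$ with $r\ge3$ and $\rho>\rho_r$.

**Theorem 4.1.** *If $t_n=o(\sqrt{\log n})$, then $\theta_n\to\theta$ and $\hat\theta_n\to\theta$ a.s., for every choice of maximizers.*

The next theorem gives a rate for narrow bins.

**Theorem 4.2.** *Suppose that $nb_n\le\log^2n$ and $t_n=o(\log n)$. If $\tilde\theta_n$ is either estimator, with any choice of maximizers, then*
$$\limsup_{n\to\infty}\frac1{\gamma_n}\log\frac{f(\theta)}{f(\tilde\theta_n)}\le1\qquad a.s.\tag{4.1}$$
*If also H4 holds and $\gamma_n\to0$, then $|\tilde\theta_n-\theta|=O(\gamma_n^\beta)$ a.s.*

We now turn to the lower bound. Parts (i) and (ii) hold for every process satisfying our assumptions.

**Theorem 4.3.** *Suppose that $b_n$ is nonincreasing and $t_n=o(\log n)$.*

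*(i) If $\theta_n^-\to\theta$ in probability, then $t_n=o(\sqrt{\log n})$.*

*(ii) If $t_n/\log\log n\to\infty$, then equality holds in (4.1) for $\theta_n^-$.*

*(iii) If $t_n/\log\log n\to\infty$, $0\le t_{n+1}-t_n=O(1/n)$ and the data are independent, then equality holds in (4.1) for $\hat\theta_n$.*

Part (i) does not extend to the direct estimator.

**Theorem 4.4.** *If $t_n=o(\log n)$, then $\hat\theta_n\to\theta$ in probability.*

The last theorem shows that none of the exponents $\rho_r$ can be lowered.

**Theorem 4.5.** *Let $f$ satisfy H1, let $b_n=n^{-1+o(1)}\le1/n$, and let $2\le r\le\infty$ and $0<\rho<\rho_r$. There is a sequence with common density $f$ satisfying H3$(r,\rho)$ for which neither $\theta_n$ nor $\hat\theta_n$ converges to $\theta$ in probability, whichever maximizers are chosen.*

**Remark.** For $r\le3$, the obstruction is a rare, short period during which one bin is visited repeatedly. For $r=\infty$, it is a cluster spread over the whole sample. This cluster determines the maximum but contributes only about $n^{-1/2}$ to the mixing coefficient. The square root reflects the gap between strong mixing and absolute regularity for finite-valued variables (Bradley, 1983).

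The examples are not stationary, and the boundary cases $\rho=\rho_r$ remain open. Parts (i) and (ii) of Theorem 4.3 concern one way of breaking ties, and other rules may do better.

### 4.1. Illustration

Take $b_n=n^{-1}\exp(-c\sqrt{\log n})$, so that $\gamma_n\to c^2$. Consider the standard normal and Laplace densities used in the simulations of (Younso, 2023). Under H3$(r,\rho)$ with $\rho>\rho_r$, we obtain almost surely
$$\limsup|\theta_n^-|=c\sqrt2\quad\text{(normal)},\qquad \limsup|\theta_n^-|=c^2\quad\text{(Laplace)}.$$
The direct estimator tends to $0$ in probability. For independent data, it nevertheless has the same almost sure upper limits.

## 5. Proofs

Until the proof of Theorem 4.5, we may take $r\in\{3,4\}$. Then $\rho>1/2$ and $(r-2)\rho>1$. We first construct an event on which the bin counts can be compared with Poisson counts.

**Intervals.** Let $N$ run through the powers of two, with $N/2<n\le N$. An event is *negligible* if its probability is $O(N^{-c})$ for some $c>0$. By H2, there is an integer $w=N^{o(1)}$ such that $\{\max_{i\le N}|X_i|\ge w-1\}$ is negligible. In each application, we take $w$ large enough to dominate the finitely many quantities of order $n^{o(1)}$ built from $k$, $nb$, $\Lambda$ and $\eta$.

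Let $\mathcal D$ be the family of intervals $[x,x')\subset[-w,w)$ with endpoints in $(Nw)^{-1}\mathbb Z$ and length at most $w/N$. It has at most $2Nw^4$ members, and each point lies in at most $w^4$ of them.

**Blocks.** Fix $a\in(0,1)$ with $4a<(1-a)(\rho-1/2)$, and put $g=\lfloor N^{1-a}\rfloor$ and $L=wg$. Cut $\{1,\dots,N\}$ into runs of length $g$, and delete the runs in one residue class modulo $w+1$. The remaining stretches are the *blocks*.

This gives $w+1$ *schemes*, and each index is deleted in exactly one of them. Each scheme has $q=N^{a+o(1)}$ blocks of length at most $L$, separated by gaps of length $g$. The *principal* scheme is the one whose first block is $\{1,\dots,L\}$.

Let $Y_i(I)$ indicate that block $i$ visits $I$, and let $Y_i'(I)$ indicate that it does so at least twice. For disjoint $I,I'\in\mathcal D$, the bound on the bivariate densities gives
$$\mathbb EY_i'(I)+\mathbb EY_i(I)Y_i(I')\le N^{-2a+o(1)}.\tag{5.1}$$

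Let $\mathcal F_i$ be generated by blocks $1,\dots,i$, and $\mathcal G_i$ by blocks $i,\dots,q$. Let $\Delta_i$ be the maximum of $|\mathbb E(Y|\mathcal F_{i-1})-\mathbb EY|$ over $Y\in\{Y_i(I),Y'_i(I):I\in\mathcal D\}$. Define $\Delta_i^*$ in the same way, with $\mathcal G_{i+1}$ in place of $\mathcal F_{i-1}$.

Finally, for $z\in\mathcal Z=[1,w]\cap w^{-1}\mathbb Z$, put
$$M_i^z(I)=z^{Y_1(I)+\dots+Y_i(I)}e^{-(z-1)iL\mu(I)},$$
$$d_i=N^{-2}\sum_{z\in\mathcal Z}\ \sum_{I,I'\in\mathcal D,\ I\cap I'=\emptyset}M^z_{i-1}(I)M^z_{i-1}(I')\,Y_i(I)Y_i(I').$$

**Lemma 5.1.** *There are constants $R,c>0$ and events $G_N$, with negligible complements, on which $\max_{i\le N}|X_i|<w-1$ and the following hold.*

*(a) In every scheme, no block visits a member of $\mathcal D$ more than $R$ times.*

*(b) In every scheme, $\sum_i(\Delta_i+\Delta_i^*)\le N^{-2a}$.*

*(c) In the principal scheme, $\sum_iY_i(I)Y_i(I')\le R$ for all disjoint $I,I'\in\mathcal D$.*

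*(d) In the principal scheme, $\sum_i\mathbb E(d_i|\mathcal F_{i-1})\le N^{-c}$.*

**Proof.** We begin with an iteration used for both (a) and (c). Let $A,B$ be random subsets of a finite set, measurable for $\sigma$-fields with coefficient at most $\alpha$. Suppose that each element belongs to $A$ with probability at most $p$. Lemma 3.1, applied to the truncated indicator vectors, gives
$$\mathbb E\big[\#(A\cap B);\ \#A\le T,\ \#B\le T\big]\le T(p+10\alpha).$$

Now let $\Sigma_1,\Sigma_2,\dots$ be random subsets of a set of size at most $N^3$. Suppose that, outside a negligible event, each $\Sigma_{l+1}$ is covered by $U$ such intersections $A_u\cap B_u$, with $A_u,B_u\subset\Sigma_l$ and
$$U(p+10\alpha)\le N^{-2c}.\tag{5.2}$$
By Markov's inequality, the event $\{\#\Sigma_l\le T,\ \#\Sigma_{l+1}>TN^{-c}\}$ is negligible. Hence, for a fixed $l>1+3/c$, the set $\Sigma_l$ is empty outside a negligible event.

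*(a)* Choose $\sigma_0$ with $1/(1+\rho)<\sigma_0<(r-2)/(r-1)$. The probability that some $I\in\mathcal D$ has $r$ visits within a time span $N^{\sigma_0}$ is at most $N^{2-r+(r-1)\sigma_0+o(1)}$. This event is negligible.

Let $\sigma_0\le\sigma\le1-a/2$. Suppose that, outside a negligible event, no member of $\mathcal D$ has $R'$ visits within a span $N^\sigma$. We prove the same for the span $\ell=N^{\sigma+a/8}$, with a larger constant.

Put $s_1=2$ and $s_{l+1}=2s_l+R'$. Let $\Sigma_l$ consist of the intervals with $s_l$ visits within a span $\ell$. Among $s_{l+1}$ such visits, the first $s_l$ and the last $s_l$ are more than $N^\sigma$ apart.

Let $u\le N$ run through the positive multiples of $g'=\lfloor N^\sigma/2\rfloor$. Take for $A_u$ and $B_u$ the sets of intervals with at least $s_l$ visits during $[u-\ell,u]$ and $[u+g',u+\ell]$ respectively. The sets $A_u\cap B_u$ cover $\Sigma_{l+1}$. Since $p\le C(\ell w/N)^2$, the left side of (5.2) is at most
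$$N^{o(1)}\big(N^{\sigma+a/4-1}+N^{1-\sigma(1+\rho)}\big).$$
Both exponents are negative, so the iteration applies. After finitely many steps, the span exceeds $N^{1-a/2}\ge L$.

*(b)* At most $2Lw^4$ of the indicators $Y_i(I),Y_i'(I)$ are nonzero. Lemma 3.1 gives
$$\mathbb E\sum_i(\Delta_i+\Delta_i^*)\le Cq\,w^2L^{1/2}g^{-\rho}\le N^{-3a}$$
for large $N$. Apply Markov's inequality in each scheme.

*(c)* Let $\Sigma_l$ consist of the pairs of disjoint intervals visited together by at least $2^l$ blocks. Let $A_u$ consist of the pairs for which the $2^l$-th such block is block $u$. Let $B_u$ consist of those with at least $2^l$ such blocks after $u$. By (5.1), the left side of (5.2) is at most $N^{-a+o(1)}$, and the iteration applies.

*(d)* Let $G$ be the event that (b) and (c) hold. Fix $i$, $z$ and disjoint $I,I'$, and put
$$\Pi=\prod_{v<i}z^{\max\{Y_v(I),Y_v(I')\}}\exp\{-(z-1)(L\mu(I)+L\mu(I')+2\Delta_v^*)\}.$$
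The factor with index $v$ has conditional mean at most one given $\mathcal G_{v+1}$. Integrating in the order $v=1,2,\dots$, we obtain
$$\mathbb E[\Pi\,Y_i(I)Y_i(I')]\le\mathbb EY_i(I)Y_i(I').$$
On $G$, we have $M_{i-1}^z(I)M_{i-1}^z(I')\le2w^R\,\Pi$. By (5.1), it follows that $\mathbb E[\sum_id_i;G]\le N^{-a+o(1)}$. Thus, for some $c_0>0$,
$$\mathbb P\Big(\sum_id_i>N^{-c_0}\Big)\le CN^{-c_0}.\tag{5.3}$$

We pass to conditional means by stopping, as in (Lenglart, 1977). Let $T_i=N^{-1}\sum_{z,I}M_i^z(I)$, so that $d_i\le T_{i-1}^2$ and $T_0\le N^{o(1)}$. The process $T_i\exp(-w\sum_{v\le i}\Delta_v)$ is a nonnegative supermartingale. By its maximal inequality and (b), $\max_iT_i\le N^{c_0/4}$ outside a negligible event.

Let $\tau$ be the first $i$ with $T_i>N^{c_0/4}$ or $\sum_{v\le i}d_v>N^{-c_0}$, and let $\tau=q$ if there is none. By (5.3),
$$\mathbb E\sum_{i\le\tau}\mathbb E(d_i|\mathcal F_{i-1})=\mathbb E\sum_{i\le\tau}d_i\le N^{-c_0}+CN^{c_0/2}N^{-c_0}.$$
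Since $\{\tau<q\}$ is negligible, Markov's inequality gives (d) with $c=c_0/4$. □

As $N$ runs through powers of two, $G_N$ holds a.s. for all large $N$.

**Proof of Lemma 3.2.** Let $B\subset I$ belong to $\mathcal D$, let $1\le z\le w$, and put $s=n\mu(B)+w^{-3}$. We first show that
$$\mathbb P\big(\nu_n(I)\ge k,\ \nu_n(B)\ge1,\ G_N\big)\le6s\,z^{1-k}e^{(z-1)n\mu(I)}.\tag{5.4}$$
The event is witnessed by $k$ indices, and at least half of the schemes retain all of them. It therefore suffices to prove the bound, with constant 3, for the visits made by the blocks of one scheme that meet $[1,n]$.

Let $H_i$ be the number of visits of block $i$ to $I$, truncated at $R$, and let $\zeta=1+1/(zs)$. Then
$$z^{H_i}\zeta^{Y_i(B)}\le1+(z-1)Y_i(I)+z(\zeta-1)Y_i(B)+z^R\zeta Y_i'(I).$$
By (5.1) and (b), the product of the conditional means of these factors is at most $\exp\{(z-1)n\mu(I)+1+o(1)\}$ on $G_N$. By (a), the product of the factors themselves is at least $z^k\zeta$ on the event considered. The second product divided by the first has mean one. Markov's inequality gives (5.4).

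For $z=k/\Lambda$, Stirling's formula gives
$$nz^{1-k}e^{(z-1)\Lambda}\le Ck^{3/2}Q_n(k,\Lambda).\tag{5.5}$$

*(i)* For each lattice cell $B\subset[-w,w)$ of length $1/(Nw)$, let $I_B$ be the longest member of $\mathcal D$ that begins with $B$ and satisfies $n\mu(I_B)\le\Lambda+2m/w$. Suppose that an interval of length at most $w/(2N)$ and mass at most $\Lambda/n$ holds $k$ observations. On $G_N$, these all lie in $I_B$, where $B$ is the cell of the leftmost one. Summing (5.4) over the $2Nw^2$ cells, the probability that this happens on $G_N$ is at most
$$Cnz^{1-k}e^{(z-1)\Lambda}.\tag{5.6}$$

To treat all $n$, divide $(N/2,N]$ into $O(\log^3N)$ ranges of length at most $N/\log^3N$. Fix a range with right endpoint $n''$, and a value of $k$. Among the indices in this range having that value, choose $n'$ to maximize $\Lambda_{n'}/n'$.

Apply (5.6) with $n''$, $\Lambda=n''\Lambda_{n'}/n'$ and $z=k/\Lambda_{n'}$. This covers all those indices, and $z(\Lambda-\Lambda_{n'})=O(1)$. By (5.5), the sum over ranges and values of $k$ is
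$$O\big((\log N)^{3+3+9/2-12}\big)=O\big((\log N)^{-3/2}\big).$$
This is summable over the powers of two.

*(ii)* Enlarge each bin $I$ meeting $[-w+1,w-1]$, and its core, to the smallest members of $\mathcal D$ containing them. This increases $n\mu(I)$ by $O(1/w)$. By H1, the enlarged core has mass at most $2\eta\mu(I)+Cb^2$. The corresponding values of $s$ therefore sum to $O(\eta n)$. By (5.4) and (5.5), the probability in question is at most $C\eta k^{3/2}Q_n(k,\Lambda)+\mathbb P(G_N^c)$. □

**Proof of Lemma 3.3.** Since $f=n^{o(1)}$ on the $I_j$, H1 and H2 place them in $[-w,w)$ for a suitable $w$. Put $\delta=1/(20k)$. Replace $I_j$ and $C_j$ by the largest members of $\mathcal D$ that they contain. Their lengths change by a factor $1-o(\delta)$.

We use the $q'$ full blocks of the principal scheme contained in $[1,n]$. They satisfy $(1-\delta)n\le q'L\le n$. If $\Delta_i\le N^{-2a}$, then Bonferroni's inequality gives
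$$\min\big\{\mathbb E(Y_i(I_j)|\mathcal F_{i-1}),\ \eta^{-1}\mathbb E(Y_i(C_j)|\mathcal F_{i-1})\big\}\ge(1-2\delta)L\Lambda/n.\tag{5.7}$$
Indeed, the main terms are $N^{-a+o(1)}$ and the errors are at most $N^{-2a+o(1)}$. For independent data, we simply intersect a Borel set $C_j$ with the new $I_j$. Then (5.7) still holds, and the rest of the proof is unchanged.

Give each $I_j$ a counter starting at zero. Until it reaches $k-1$, the counter increases by one whenever a block visits $I_j$. It moves from $k-1$ to $k$ when a block visits $C_j$, and then stops. Let $s_{ij}$ be its value after block $i$. With $p=(1-3\delta)L\Lambda/n$, define
$$h_i(s)=\mathbb P\big(s+\mathrm{Bin}(q'-i,p)\ge k\big),\qquad a_{ij}=h_i(s_{i-1,j}+1)-h_i(s_{i-1,j}).$$
Put $Z_{ij}=Y_i(I_j)$ if $s_{i-1,j}<k-1$, and $Z_{ij}=\eta^{-1}Y_i(C_j)$ otherwise.

On $E_n$, no counter reaches $k$. Since $h_{i-1}(s)=h_i(s)+p\{h_i(s+1)-h_i(s)\}$, telescoping gives
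$$\sum_{i,j}a_{ij}(Z_{ij}-p)=-Jh_0(0)\qquad\text{on }E_n.\tag{5.8}$$
Moreover, $(1-4\delta)\Lambda\le q'p\le\Lambda$ and $k^2/q'\to0$. Hence $h_0(0)\ge\pi_k(\Lambda)/2$ for large $n$.

Let $x_i=\delta\eta\sum_ja_{ij}Z_{ij}$ and
$$D_i=\sum_{j\ne l}a_{ij}a_{il}\,\mathbb E\big(Y_i(I_j)Y_i(I_l)\,|\,\mathcal F_{i-1}\big).$$
Each summand of $x_i$ is at most $\delta$, so $\mathbb E(x_i^2|\mathcal F_{i-1})\le\delta\,\mathbb E(x_i|\mathcal F_{i-1})+D_i$. Using $e^{-x}\le1-x+x^2$ and (5.7), we obtain
$$\mathbb E\prod_{i\le q'}\mathbf 1_{\{\Delta_i\le N^{-2a}\}}\exp\Big\{-\delta\eta\sum_ja_{ij}(Z_{ij}-p)-D_i\Big\}\le1.\tag{5.9}$$

It remains to bound $\sum_iD_i$. Choose $z\in\mathcal Z$ with $0\le z-k/\Lambda\le1/w$. Since $p\le L\mu(I_j)$, Chernoff's bound and (5.5) give
$$a_{ij}\le z^{1-k}e^{(z-1)n\mu(I_j)}M^z_{i-1}(I_j)\le N^{-1+o(1)}M^z_{i-1}(I_j).$$
By Lemma 5.1(d), $\sum_iD_i\le1$ on $G_N$ for large $N$. Now (5.8) and (5.9) yield
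$$\mathbb P(E_n\cap G_N)\le\exp(1-W_n/40),$$
and both conclusions follow. □

**Proof of Theorem 4.2.** Let $\Lambda=\lambda m$, and let $k$ be the largest integer with $Q_n(k,\Lambda)\ge\log^{14}n$. We have $Q_n(\lceil\Lambda\rceil,\Lambda)=n^{1+o(1)}$ and $\Lambda\le k\le\log^3n$. By (3.1),
$$Q_n(k,\Lambda)\le Ce^{t}\log^{17}n=n^{o(1)}.$$
Each step from $\lceil\Lambda\rceil$ to $k$ divides $Q_n$ by at most $Ce^t\log^3n$. Therefore
$$k-1-\Lambda\ge(1-o(1))\frac{\log n}{t+4\log\log n}\longrightarrow\infty .$$

Apply Lemma 3.3 at level $m$ with $\eta=1/k$. By (3.3), $W_n\ge c\log^2n$. Hence (P1) gives $nb\max_{S_n}f_n\ge k-1/2$, a.s. for all large $n$. By (P2), $\tilde\theta_n$ then lies in or next to a bin with at least $k$ observations.

Put $u=(t+30\log\log n)/(k-1-\Lambda)$. Then $u\le(1+o(1))\gamma_n=o(\log n)$, and (3.1) gives $Q_n(k,\Lambda e^{-u})=O(\log^{-13}n)$. By Lemma 3.2(i), eventually every bin with at least $k$ observations contains a point where $f>me^{-u}$. Thus
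$$f(\tilde\theta_n)\ge me^{-u}-Cb=me^{-u}(1-n^{-1+o(1)}).$$
This proves (4.1). It also gives $m-f(\tilde\theta_n)=O(\gamma_n)$, and H4 yields the last assertion. □

**Proof of Theorem 4.1.** The preceding proof covers the indices with $\lambda_n\le\log^2n$. Consider the other indices, and fix $0<\epsilon<1/10$ and $y\in\{m,(1-2\epsilon)m\}$.

Apply Lemma 3.2(i) with length $b'=n^{-1}\log^{3/2}n$, mean $\Lambda=nb'y$ and $k=\lceil(1+\epsilon^2/2)\Lambda\rceil$. By subdivision, a.s. for large $n$, every interval $B$ with $|B|\ge\log^2n/(4n)$ and $\sup_Bf\le y$ satisfies
$$\nu_n(B)\le(1+\epsilon^2)ny|B|.\tag{5.10}$$

For a fixed interval $V$, the variance of $\nu_n(V)/n$ decays polynomially, so $\nu_n(V)/n\to\mu(V)$ a.s. Taking for $V$ a small neighborhood of $\theta$, we eventually find a bin with at least $(1-\epsilon^2)\lambda m$ observations. Its $\epsilon$-core is occupied, by (5.10) applied to the two remaining pieces. Thus $\max_{S_n}f_n\ge(1-\epsilon)m$.

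By (5.10), a bin on which $f\le(1-2\epsilon)m$ holds fewer than $(1-\epsilon)\lambda m$ observations. Hence (P2) gives $\liminf f(\tilde\theta_n)\ge(1-2\epsilon)m$ for both estimators. Let $\epsilon\to0$. □

**Proof of Theorem 4.3.** Let $k_n$ be the largest integer $k$ with $Q_n(k,me^{-t_n})>\log^{-12}n$. By (3.1) and Stirling's formula,
$$k_n\to\infty,\qquad k_n(t_n+\log k_n)\sim\log n.\tag{5.11}$$

Let $n_0\to\infty$ along a sequence on which $t_{n_0}/\log\log n_0\to\infty$. Let $n\ge n_0$ be the first index with $k_{n+1}>k_{n_0}$, and call such indices $n$ *critical*. Since $k_n\le k_{n_0}$, (5.11) shows that along the critical indices
$$t_n/\log\log n\to\infty,\qquad k_n\gamma_n\sim t_n,\qquad \gamma_n\sim\frac{\log n}{k_n^2}\ge(1-o(1))\gamma_{n_0}.\tag{5.12}$$

Write $k=k_n$. Monotonicity of $b_n$ gives $e^{-t_{n+1}}\le(1+1/n)e^{-t_n}$. Together with $k_{n+1}>k$, this implies
$$Q_n(k+1,\lambda m)\asymp\log^{-12}n,\qquad Q_n(k,\lambda m)=e^{(1+o(1))t}.\tag{5.13}$$
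Fix $0<v<1$ and put $y=me^{-v\gamma_n}=e^{o(t)}$. By (3.1),
$$Q_n(k,\lambda y)=e^{(1-v+o(1))t}.\tag{5.14}$$

*(i) and (ii).* Almost surely, for all large critical $n$, Lemma 3.2(i) shows that no bin holds more than $k$ observations. Lemma 3.3, at level $y$ with $\eta=1$, shows that some bin in $V(y)$ holds $k$. Its center maximizes $f_n$. Hence $\theta_n^-\le x_y$, and
$$\log\big(m/f(\theta_n^-)\big)\ge v\gamma_n.$$
Letting $v\uparrow1$ proves (ii). If $t_n\ne o(\sqrt{\log n})$, choose the $n_0$ with $t_{n_0}\ge c\sqrt{\log n_0}$. By (5.12), $f(\theta_n^-)$ then stays away from $m$ along a deterministic subsequence, which proves (i).

*(iii)* We use the movement of the grid as the sample size changes. For critical $n$, let $\eta=e^{-3t}$, $T=\lfloor1/(20\eta)\rfloor=n^{o(1)}$ and $V=V(y)$. For $n-T<i\le n$, let $A_i$ be the union of the $\eta$-cores of the bins of width $b_i$. Then $|A_i\cap V|\sim\eta|V|$.

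For $i<i'$ in this range, $b_i/b_{i'}=1+\omega$ with $1/n\le\omega\le CT/n\le\eta$. The $j$-th core of $A_i$ meets $A_{i'}$ only if $(j-1/2)\omega$ is within $2\eta$ of an integer. There are $J\sim|V|/b$ relevant consecutive values of $j$, and $J\ge n$. At most $(J\omega+2)(4\eta/\omega+1)\le15\eta J$ of them qualify. Hence $|A_i\cap A_{i'}\cap V|\le16\eta^2|V|$. By Bonferroni's inequality, $A=\bigcup_iA_i$ satisfies $|A\cap V|\ge|V|/40$.

Cut $V$ into cells of length $b/k$. In at least one hundredth of them, $A$ has relative measure at least $1/100$. Restricting to one residue class modulo $k$, we keep at least $c|V|/b$ such cells, with centers at least $b$ apart. Let $I_j$ be the concentric intervals of length $b'=(1-2/k)b$. Let $C_j$ be a subset of $A$ in the $j$-th cell, of measure $b'/(100k)$.

Apply Lemma 3.3 with sample size $n-T$ and length $b'$. This changes $\pi_k$ by a bounded factor, so (5.14) ensures that the lemma applies. With probability tending to one, some $I_j$ holds $k$ observations, one of them in $C_j$. That observation lies in the $\eta$-core of a bin $I$ of width $b_i$, for some $i\in(n-T,n]$, and $I\supset I_j$. By (P1),
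$$ib_i\max_{S_i}f_i\ge k(1-\eta/2).$$

It remains to exclude competing bins. By Lemma 3.2(i), (3.2) and (5.13), eventually no interval of length $b_{n-T}$ holds $k+1$ points of $S_n$, and none of twice that length holds $2k$. By (P3), $\hat\theta_i$ lies in the $k\eta$-core of a bin with $k$ observations.

Take a union bound over $i$ and over disjoint pairs of $k$-tuples of indices. By independence, the probability that some grid has two bins, each with $k$ observations and an occupied $k\eta$-core, is at most
$$CT\big(k^2\eta\,Q_n(k,\lambda m)\big)^2=e^{-(1+o(1))t}\longrightarrow0.$$
Thus, with probability tending to one, $\hat\theta_i\in I$ and $f(\hat\theta_i)\le y+Cb$ for some $i\in(n-T,n]$. Events whose probabilities tend to one occur infinitely often a.s. Since $\gamma_i\sim\gamma_n$, letting $v\uparrow1$ completes the proof. □

**Proof of Theorem 4.4.** By Theorem 4.1, we need only consider indices with $\lambda\le1$. Let $\Lambda=\lambda m$, and let $k$ be the largest integer with $Q_n(k,\Lambda)\ge k^5$. Then $k\to\infty$, $k\le\log n$ and $Q_n(k,\Lambda)=n^{o(1)}$. Put
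$$\eta=\frac{k^4}{2Q_n(k,\Lambda)}\le\frac1{2k}.$$
Lemma 3.3 at level $m$ gives $nbf_n(\hat\theta_n)\ge k(1-\eta/2)$ with probability tending to one.

Fix $0<y<m$. By (3.1), both $Q_n(k+1,\lambda y)$ and $k\eta\,Q_n(k,\lambda y)$ are $O(k^5(y/m)^k)$. Apply Lemma 3.2(ii) twice to the bins on which $f\le y$. With probability tending to one, none holds $k+1$ observations, and none holds $k$ with its $k\eta$-core occupied. By (3.2) and Lemma 3.2(i), eventually no two adjacent bins hold $2k$ observations.

By (P3), the bin of $\hat\theta_n$ or one of its neighbors must then contain a point where $f>y$. Hence $\mathbb P(f(\hat\theta_n)\ge y-Cb)\to1$. □

**Proof of Theorem 4.5.** It suffices to treat $r\in\{2,3,\infty\}$. Fix a compact interval $B$ of positive length, not containing $\theta$, on which $f>0$. Fix $0<\epsilon<1$, with $\epsilon<1-2\rho$ if $r=\infty$. If $r\le3$, choose $\kappa$ with $\rho/(1+\rho)<\kappa<1/(r-1)$. If $r=\infty$, put $\kappa=0$.

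*Construction.* With $k_n$ as in (5.11), choose $0=n_0<n_1<\cdots$ such that $n_1$ is large and $n_{s-1}=o(k_{n_s})$. Stage $s$ consists of the indices in $(n_{s-1},n_s]$. Write
$$n=n_s,\qquad k=k_n,\qquad K=\lceil(1+\epsilon)k\rceil,\qquad q=\lceil n^\kappa\rceil.$$
Partition the line into *cells*: the bins of width $b_n$ contained in $B$, and the complement of their union. The masses $p_j$ of the cells are at least $p=cb_n$.

Cut the stage into $q$ blocks, and each block into $K$ segments with lengths in $[\ell,2\ell]$, where $\ell\asymp n/(qK)$. All blocks, in all stages, are generated independently. A block is *active* with probability $1/q$.

In an active block, draw a cell $J$ with $\mathbb P(J=j)=p_j$, and independently pick one index uniformly from each segment. The picked variables are drawn independently from $f$ conditioned on cell $J$. All other variables are drawn independently from $f$. Averaging over $J$ shows that every $X_i$ has density $f$.

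*Joint densities.* Any $u$ variables of one block have a density bounded by
$$m^u\Big(1+q^{-1}\sum_{v=2}^u\binom uv\ell^{-v}p^{1-v}\Big).$$
Here $q^{-1}\ell^{-v}p^{1-v}=n^{\kappa(v-1)-1+o(1)}\to0$ for each fixed $v\le r$. Independence of the blocks gives the bounds required in H3.

*Mixing.* By independence, it suffices to show that any split of a block of length $L$ has coefficient $O(L^{-\rho})$. If $r\le3$, the law of the block is within $1/q$ of the product law in total variation. The coefficient is then at most $3/q=O(L^{-\rho})$, by the choice of $\kappa$.

Now let $r=\infty$, so that the stage is a single active block. A split leaves $K_1$ whole segments on the left and $K_2$ on the right, with $K_1+K_2\le K$, and cuts at most one segment. Let $\xi$ record which side receives the picked index of the cut segment. Given $(J,\xi)$, the two sides are independent.

Fix $\xi$. Let $P_v$, of lengths $\ell_v$, be the segments or pieces on the left that contain a picked index. Given $J=j$, the density of the left side with respect to the product law $\mathbb P_0$ is
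$$\Phi_j=\prod_v\frac1{\ell_vp_j}\sum_{i\in P_v}\mathbf 1_{\{X_i\in\text{cell }j\}}.$$
In $L^2(\mathbb P_0)$,
$$\langle\Phi_j,\Phi_{j'}\rangle=\prod_v\Big(1-\frac1{\ell_v}+\frac{\mathbf 1_{\{j=j'\}}}{p_j\ell_v}\Big).$$
The off-diagonal entries have a common value, which is at most one. The Gram matrix of the functions $\sqrt{p_j}(\Phi_j-1)$ is therefore a diagonal matrix plus a negative semidefinite matrix of rank at most one. Expanding the product and using $p_j\ge p$, the entries of the diagonal matrix are at most $p\prod_v(1+1/(p\ell_v))$. This bounds the largest eigenvalue of the Gram matrix.

For an event $E$ on the left, put $U=\mathbb P(E|J,\xi)-\mathbb P_0(E)$. The eigenvalue bound gives
$$\mathbb E(U^2|\xi)=\sum_jp_j\langle\Phi_j-1,\mathbf 1_E\rangle^2\le p\prod_v\Big(1+\frac1{p\ell_v}\Big).$$
A cut piece of length $\ell'$ receives the picked index with probability at most $\ell'/\ell$. With $\Theta=1+1/(p\ell)$, it follows that $\mathbb EU^2\le p\,\Theta^{K_1+1}$.

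Likewise, the variable $U'$ attached to an event $E'$ on the right satisfies $\mathbb EU'^2\le p\,\Theta^{K_2+1}$. Since $\Theta\le CK/\lambda_n$, (5.11) gives
$$|\operatorname{cov}(\mathbf 1_E,\mathbf 1_{E'})|=|\operatorname{cov}(U,U')|\le p\,\Theta^{K/2+1}\le n^{-(1-\epsilon)/2+o(1)}=O(n^{-\rho}).$$
Thus H3$(r,\rho)$ holds.

*Inconsistency.* With probability bounded away from zero, exactly one block of stage $s$ is active and its cell is a bin $I\subset B$. Condition on this event.

The unpicked variables of the stage are independent. The probability that some bin holds $k+1$ of them is at most $CQ_n(k+1,\lambda_nm)\to0$. Hence, with probability tending to one, every bin other than $I$ holds at most $k+n_{s-1}=(1+o(1))k$ observations.

The $K$ picked variables are asymptotically uniform on $I$. With probability tending to one, one of them lies in its $\epsilon/2$-core. Then (P1) gives
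$$nb_n\max_{S_n}f_n\ge(1-\epsilon/4)K\ge(1+\epsilon/2)k.$$
By (P2), every maximizer over $\mathbb R$ or over $S_n$ lies within $b_n$ of $B$. Since $\theta\notin B$, neither estimator converges to $\theta$ in probability. □
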